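# Packet Routing on Edge-Simple Paths in Congestion + O(Dilation + Congestion$^{1/3}$ Dilation$^{2/3}$) Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that packets following edge-simple paths with congestion $c$ and dilation $d$, in any network, can be scheduled in $c+O(d+c^{1/3}d^{2/3})$ steps. More generally, for every $q\ge1$ there is a schedule of length $c+O(c/q^2+qd)$ with queues of size $O(q)$. The case $q=1$ is the $O(c+d)$ theorem of Leighton, Maggs, and Rao. We also prove that when $d\ge2$ and $c\le d^{5/2}/\log^{3/2}d$, the additive term $d+c^{1/3}d^{2/3}$ is optimal in the worst case up to a constant factor, even with unlimited queues. In particular, schedules of length $c+O(d)$ do not always exist. The upper bounds are existential and use the recent proof of the Komlós conjecture.

## 1 Introduction

A heavily loaded network can deliver its traffic no faster than its busiest edge can carry it. This paper asks how much additional time the rest of the network can cost.

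We use the store-and-forward model of Leighton, Maggs, and Rao [9]. The network is a directed graph, with parallel edges and loops allowed. Each packet has a prescribed path that is *edge-simple*, meaning that it repeats no edge. In one step a packet crosses at most one edge, and an edge carries at most one packet. Between two consecutive edges of its path, a packet *waits* in the queue at the end of the first. Bounds on waits and queue sizes concern only these edge queues, not storage at origins and destinations. If every wait is $O(q)$ steps, then queues of size $O(q)$ suffice, since at most one packet enters a queue per step.

The *congestion* $c$ is the largest number of paths that share an edge, and the *dilation* $d$ is the largest number of edges on a path. Every schedule has length at least $\max(c,d)$. If $c$ packets share one path of length $d$, then $c+d-1$ steps are needed.

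Leighton, Maggs, and Rao proved that $O(c+d)$ steps and constant-size queues always suffice, and Leighton, Maggs, and Richa [10] made the result algorithmic. The constant in the length was reduced to 39 by Scheideler [15], to less than 24 by Peis and Wiese [13], and to 6.73 by Harris and Srinivasan [7]. Rothvoß [14] simplified the proof and found instances that need $(1+\varepsilon_0)(c+d)$ steps, for a small fixed $\varepsilon_0>0$. For $c\gg d$, Scheideler obtained length $(1+o(1))c$ with queues of size $O(c/d)$; see [15, Chapter 6] and the account in [14].

We bound the time needed beyond $c$. Section 2 develops a rounding method, and Section 3 uses it to prove the main result: for every $q\ge1$, any set of edge-simple paths has a schedule of length
$$c+O(c/q^2+qd)$$
in which waits and queues are $O(q)$. One choice of $q$ gives length $c+O(d+c^{1/3}d^{2/3})$. Another gives length $(1+\varepsilon)c+O(d/\sqrt\varepsilon)$ with queues of size $O(1/\sqrt\varepsilon)$, for any $0<\varepsilon\le1$. Thus the coefficient of $c$ in the theorem of [9] can be any constant greater than 1 while the queues keep constant size.

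Section 4 contains lower bounds. For all $c\ge1$ and $d\ge2$, some instance needs
$$c+\Omega\Bigl(d+\min\bigl\{c^{1/3}d^{2/3},\ d^{3/2}/\sqrt{\log d}\bigr\}\Bigr)$$
steps, whatever the queue size. The worst-case length of an optimal schedule is therefore
$$c+\Theta(d+c^{1/3}d^{2/3})\qquad\text{for } d\ge2 \text{ and } c\le d^{5/2}/\log^{3/2}d .$$
We also show that the term $c/q^2$ is necessary for schedules whose waits are at most $q$, provided that $d$ is at least a large constant times $q^2\log 2c$.

These results carry over to job shops in which operations have unit length and no job uses a machine twice. There $c$ is the largest machine load and $d$ is the largest job length. Our upper bounds never use the adjacency of consecutive edges, and every routing problem is such a job shop. Additive bounds for job shops were obtained by Sevast'janov using vector summation [16], and by Bertsimas with Gamarnik [3] and with Sethuraman [4] using fluid relaxations. Those bounds allow general operation lengths, but their additive terms depend on the number of machines or of job types. Ours depend only on $c$ and $d$.

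Our construction borrows two ideas. Inserting random delays at many scales, and spreading them along a path to keep queues small, comes from [9]. Fixing the delays one scale at a time while tracking conditional expectations comes from [14]. In place of the Lovász Local Lemma we use the vector balancing theorem of Guo, Fang, and Lu [6]. We apply it to the density of the traffic at long time scales and to the cumulative traffic at short ones. Bansal, Rohwedder, and Svensson [2] earlier related cumulative discrepancy to waiting times in machine scheduling.

Some questions remain open. For $c>d^{5/2}$ we prove an additive term of $O(d^{3/2}\log(2c/d^{5/2}))$, and beyond $c=d^{5/2}/\log^{3/2}d$ our upper and lower bounds differ by logarithmic factors. We do not optimize constants, so we claim no improvement when $c=O(d)$. We also make no claim about the time needed to compute the schedules.

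All implied constants are absolute, and $\log$ denotes the logarithm to base 2.

## 2 Timetables and rounding

A *hop* $(i,h)$ is the crossing by packet $i$ of the $h$th edge of its path. A *timetable* assigns a real time $\tau(i,h)\ge0$ to each hop. It is *$(\rho,\beta)$-bounded* if, for every edge $e$ and every interval $I=[t,t')$, at most $\rho|I|+\beta$ hops on $e$ have their times in $I$. A standard queueing argument, as in Cruz [5], turns such a timetable into a schedule.

**Lemma 2.1** *Suppose that a timetable with times in $[0,H]$ is $(\rho,\beta)$-bounded, where $\rho\ge1$, and that*
$$\beta+1\le\tau(i,h+1)-\tau(i,h)\le\gamma$$
*for all consecutive hops. Then there is a schedule of length at most $\rho H+\beta+1$ in which every wait is at most $\rho\gamma+\beta+1$.*

**Proof:** Give each hop the release step $r=\lfloor\rho\tau\rfloor+1$. Each edge takes its hops in order of $\tau$ and assigns to each the first unused step no earlier than its release.

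Suppose that a hop with release $r$ receives step $t$. Let $t_0,\dots,t$ be the longest run of used steps on its edge that ends at $t$. The hops in this run have releases between $t_0$ and $r$, so their times lie in $[(t_0-1)/\rho,\ r/\rho)$. Hence $t-t_0+1\le r-t_0+1+\beta$, and therefore
$$\rho\tau<t\le\rho\tau+\beta+1 .$$
It follows that the hops of a packet receive strictly increasing steps. The bounds on the length and the waits follow as well. $\square$

We obtain bounded timetables from the next theorem, formerly the Komlós conjecture. It is proved in [6, Theorem 1.1] with the constant $3\sqrt{2\pi}<8$. Karingula and Lovett [8] give an elementary proof with a larger constant, which would serve equally well.

**Lemma 2.2 (Guo, Fang, and Lu)** *If $v_1,\dots,v_n\in\mathbb R^m$ have Euclidean norm at most 1, then there are signs $\varepsilon_j\in\{-1,1\}$ such that $\|\sum_j\varepsilon_jv_j\|_\infty\le8$.* $\square$

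We need a version with more than two choices per vector. It follows from the digit-by-digit rounding of Lovász, Spencer, and Vesztergombi [11]; see also [1].

**Lemma 2.3** *For $1\le j\le n$, let $V_j$ be a random vector with values in a set $S_j\subseteq\mathbb R^m$ whose members have Euclidean norm at most $R$. Then there are $v_j\in S_j$ such that $\|\sum_j(v_j-\mathbf EV_j)\|_\infty\le17R$.*

**Proof:** The vector $\mathbf EV_j$ lies in the closed convex hull of $S_j$. For large $B$, we can therefore approximate each $\mathbf EV_j$ by a finite convex combination of members of $S_j$ whose weights are multiples of $2^{-B}$, with total error at most $R$.

Suppose that all weights are multiples of $2^{-b}$, where $b\ge1$. In each $S_j$, an even number of members have weights that are odd multiples of $2^{-b}$. Pair these members, and apply Lemma 2.2 to the differences within all the pairs. In each pair, move weight $2^{-b}$ in the direction given by its sign. The weights become nonnegative multiples of $2^{-(b-1)}$, and the total weighted sum moves by at most $16R\,2^{-b}$ in each coordinate.

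After doing this for $b=B,\dots,1$, one member of each $S_j$ has weight 1. The total error is at most $17R$. $\square$

A *random timetable* is one whose times are bounded functions of finitely many independent random variables. Its *load* $\mu(e,I)$ is the expected number of hops on $e$ with times in $I$. To *fix* a variable is to replace it by a value in its range.

Call a random variable *$s$-spread* if its values lie in an interval of length $32s$ and it has a density bounded by $32/s$. Call it *$s$-smooth* if, in addition, that density is $(32/s^2)$-Lipschitz on $\mathbb R$.

**Lemma 2.4** *Consider a random timetable for edge-simple paths, a set $\mathcal X$ of its variables, and numbers $s>0$ and $w\ge1$. Suppose that the time of each hop is a sum $y+Z$, where $y$ is constant or is a function of one variable in $\mathcal X$, and $Z$ is an $s$-spread function of the variables outside $\mathcal X$. Suppose also that each variable in $\mathcal X$ affects at most $w$ hops, all of one packet.*

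*Then for each of the following bounds, $\mathcal X$ can be fixed so that the change in every load $\mu(e,I)$ obeys that bound:*

*(a) $O(\sqrt w\,(1+|I|/s))$;*

*(b) $O(\sqrt w)$, provided that each $y$ has its values in an interval of length $s$;*

*(c) $O(\sqrt w\,|I|/s)$, provided that each $Z$ is $s$-smooth.*

**Proof:** For a variable $x\in\mathcal X$, a value $a$ of $x$, and an edge $e$, we define a function $f_{x,a,e}$ on $\mathbb R$. It is zero if $x$ affects no hop on $e$. Otherwise $x$ affects exactly one hop on $e$, because the paths are edge-simple. For this hop let $F_a(t)=\Pr[y(a)+Z<t]$. In the three cases, respectively, take $f_{x,a,e}$ to be
$$F_a,\qquad F_a-\mathbf E_{a'}F_{a'},\qquad sF_a',$$
where $a'$ is distributed as $x$.

In every case this function is $O(1/s)$-Lipschitz and is constant on each side of an interval of length $O(s)$. In cases (b) and (c) it vanishes outside that interval, so its values are $O(1)$.

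If each $x$ is fixed at $a_x$, put
$$\Delta_e=\sum_{x\in\mathcal X}\bigl(f_{x,a_x,e}-\mathbf E_{a'}f_{x,a',e}\bigr).$$
The change in $\mu(e,[t,t'))$ is $\Delta_e(t')-\Delta_e(t)$ in cases (a) and (b). In case (c) it is $s^{-1}\int_t^{t'}\Delta_e$.

Choose $B$ with $2^B\ge|\mathcal X|$. An interval of *depth* $b$ is one of the form $[ks2^{-b},(k+1)s2^{-b}]$, where $k$ is an integer. We associate a vector with each pair $(x,a)$. For each edge $e$ and each interval of depth $b$, $0\le b\le B$, it has a coordinate equal to $2^{b/4}$ times the increment of $f_{x,a,e}$ over that interval. In cases (b) and (c) it also has the coordinates $f_{x,a,e}(ks)$ for all integers $k$. Since the times are bounded, only finitely many coordinates are ever nonzero.

At most $w$ edges contribute to such a vector. Each contributes $O(2^b)$ nonzero increments of depth $b$, and these have size $O(2^{-b})$. The squared norm is thus
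$$O(w)\Bigl(1+\sum_{b\ge0}2^b\,2^{b/2}\,4^{-b}\Bigr)=O(w).$$
By Lemma 2.3, we can choose the values $a_x$ so that every increment of every $\Delta_e$ at depth $b$ is $O(2^{-b/4}\sqrt w)$. In cases (b) and (c) we also have $|\Delta_e(ks)|=O(\sqrt w)$.

Any real $t$ is reached from $s\lfloor t/s\rfloor$ by at most one interval of each depth $1,\dots,B$ and a remainder of length at most $s2^{-B}$. Over the remainder, $\Delta_e$ changes by $O(|\mathcal X|2^{-B})=O(1)$. Consequently
$$|\Delta_e(t)-\Delta_e(s\lfloor t/s\rfloor)|=O(\sqrt w).$$
Adding at most $1+|I|/s$ increments of depth 0 proves (a). In the other two cases we get $|\Delta_e(t)|=O(\sqrt w)$ for all $t$, which proves (b) and (c). $\square$

## 3 A $(c+O(c/q^2+qd))$-step schedule

We start by giving packet $i$ an initial delay $u_i$ that is uniform on $[0,c]$ and independent of all other variables. A hop then falls in $I$ with probability at most $|I|/c$, so
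$$\mu(e,I)\le|I|. \tag{1}$$

We fix the variables in rounds, and each round adds one or both of two kinds of error to (1). An error proportional to $|I|$ slows the whole schedule by a factor. An error independent of $|I|$ makes each hop take longer. The proof balances these two costs.

### 3.1 A preliminary result

Initial delays alone give a schedule of length $c+O(d^{3/2}\log2c)$. The lemma behind this bound is used again in the main proof.

**Lemma 3.1** *Let $\lambda>0$, and let $k\ge0$ be an integer. Consider a random timetable $\tau(i,h)=u_i+Y(i,h)$ for edge-simple paths, in which each $Y(i,h)$ depends only on variables other than the initial delays and has its values in an interval of length $2\lambda$. Then each $u_i$ can be restricted to be uniform on a subinterval of $[0,c]$ of length at most $\lambda$, so that*
$$\mu(e,I)\le\Bigl(1+O\Bigl(\frac{\sqrt d}{2^k\lambda}\Bigr)\Bigr)|I|+O\bigl((k+1)\sqrt d\bigr)$$
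*for all $e$ and $I$. If $2^k\lambda\ge c$, the coefficient of $|I|$ can be taken to be 1.*

**Proof:** Let $J=\lceil c/(2^k\lambda)\rceil$ and $S=c/J\le2^k\lambda$. If $J>1$, then $S\ge2^k\lambda/2$. In that case write $u_i=Sx_i+u_i'$, where $x_i$ is uniform on $\{0,\dots,J-1\}$ and $u_i'$ is independent and uniform on $[0,S]$. The sum $u_i'+Y(i,h)$ is $S$-spread. Fixing the $x_i$ by Lemma 2.4(a), with $w=d$, adds $O(\sqrt d\,(1+|I|/S))$ to (1).

Whether or not $J>1$, every delay is now uniform on an interval of length $S$. As long as this common length $s$ exceeds $\lambda$, we halve it. Write each delay as $(s/2)x_i+u_i'$, where $x_i$ is a fair bit and $u_i'$ is independent and uniform on an interval of length $s/2$. Then $u_i'+Y(i,h)$ is $s$-spread, and Lemma 2.4(b) fixes the bits with error $O(\sqrt d)$. There are at most $k$ halvings. $\square$

**Theorem 3.2** *Any set of packets with edge-simple paths of congestion $c$ and dilation $d$ has a schedule of length $c+O(d^{3/2}\log2c)$.*

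**Proof:** Let $\tau(i,h)=u_i+Gh$. Apply Lemma 3.1 with $\lambda=1$ and $k=\lceil\log c\rceil$, and then fix the delays arbitrarily. Before this last step, a hop that ends up in $I$ was certain to lie within distance 1 of $I$. The resulting timetable is therefore $(1,\beta)$-bounded, where $\beta=O(\sqrt d\log2c)$ does not depend on $G$. Take $G=\beta+1$ and apply Lemma 2.1 with $H=c+Gd$. $\square$

### 3.2 The main result

The factor $\sqrt d$ in Lemma 3.1 arises because one delay affects as many as $d$ hops. To reduce it, we let the delays vary along each path. A delay of size $q^3$ can be replaced by an independent one over $q^2$ hops, at a cost of $q$ steps per hop. Fixing it then causes an error of $O(q)$ packets, which is an $O(1/q^2)$ fraction of $q^3$ steps. We choose the other scales so that their costs decrease geometrically on both sides of this one.

**Theorem 3.3** *For any set of packets with edge-simple paths of congestion $c$ and dilation $d$, and any real $q\ge1$, there is a schedule of length $c+O(c/q^2+qd)$ in which every wait and every queue size is $O(q)$.*

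*More precisely, let $\hat q=q$ if $q\le\sqrt d$, and let $\hat q=\sqrt d\,\log(2q/\sqrt d)$ otherwise. Then the length is $c+O(c/q^2+\hat qd)$, and the waits and queue sizes are $O(\hat q)$.*

**Proof:** Since $\hat q=O(q)$, it suffices to prove the second statement. We define a random timetable, record its properties in two lemmas, and then fix its variables.

Let $p=\min(q,\sqrt d)$, so that $1\le p\le\hat q$. Let $L\ge1$ be the integer with
$$2p^2\sqrt d\le2^L<4p^2\sqrt d .$$
For each *level* $\ell=0,\dots,L$, put
$$r_\ell=2^\ell/p^3,\qquad w_\ell=\bigl\lceil p^2\max(r_\ell^{1/2},r_\ell^{3/2})\bigr\rceil .$$
A level is *short* if $r_\ell\le4$, and *long* otherwise. If $q>\sqrt d$, then $2^L<4p^3$, so every level is short.

For each packet $i$, each level $\ell$, and each $j=0,\dots,\lceil d/w_\ell\rceil$, let $x_{i,\ell,j}$ be an independent variable that is uniform on $[0,2^\ell]$. The level-$\ell$ delay of the packet interpolates linearly between these values:
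$$D_\ell(i,h)=\sum_jx_{i,\ell,j}\,\max\bigl(0,\ 1-|h/w_\ell-j|\bigr).$$
For each hop the coefficients sum to 1, and at most two are nonzero, one with $j$ even and one with $j$ odd. Each variable affects fewer than $2w_\ell$ hops. Furthermore $0\le D_\ell\le2^\ell$, and $D_\ell$ changes by at most $2^\ell/w_\ell$ from one hop to the next.

The random timetable is
$$\tau(i,h)=u_i+Gh+\sum_{\ell=0}^LD_\ell(i,h).$$
The spacing $G$ is specified below. None of our bounds on the loads depends on it.

**Lemma 3.4** *The parameters satisfy*
$$\sum_{\ell}\frac{2^\ell}{w_\ell}\le7p,\qquad \sum_{\ell\ \mathrm{short}}\sqrt{w_\ell}=O(p),\qquad \sum_{\ell\ \mathrm{long}}\frac{\sqrt{w_\ell}}{2^\ell}=O(1/q^2).$$

**Proof:** The numbers $r_\ell$ form a geometric progression with ratio 2. A term of the first sum is at most $p\min(r_\ell^{1/2},r_\ell^{-1/2})$. That sum is therefore at most $2p/(1-2^{-1/2})<7p$.

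The quantity rounded up in the definition of $w_\ell$ is at least 1, so rounding at most doubles it. On short levels, $\sqrt{w_\ell}=O(p\,r_\ell^{1/4})$, which gives the second bound. On long levels, $\sqrt{w_\ell}/2^\ell=O(p^{-2}r_\ell^{-1/4})$. Long levels exist only when $p=q$, so the third bound follows. $\square$

**Lemma 3.5** *Let $2\le\ell\le L+1$. For any hop, the sum of $D_0,\dots,D_{\ell-1}$ and any independent variable with values in an interval of length $2^\ell$ is $2^\ell$-smooth.*

**Proof:** The values of the sum lie in an interval of length $2^{\ell+1}$. At each level, some variable has coefficient at least $1/2$. Levels $\ell-1$ and $\ell-2$ thus supply independent summands that are uniform on intervals of lengths $a\ge2^{\ell-2}$ and $b\ge2^{\ell-3}$. Their sum has density at most $1/a\le4/2^\ell$, with Lipschitz constant $1/(ab)\le32/4^\ell$. Adding the remaining independent summands preserves both bounds. $\square$

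We first fix the initial delays. By Lemma 3.5, each $\tau(i,h)-u_i$ is $2^{L+1}$-smooth.

If $q\le\sqrt d$, apply Lemma 2.4(c) with $s=2^{L+1}$ and $w=d$. The error is $O(\sqrt d\,|I|/2^L)=O(|I|/q^2)$.

If $q>\sqrt d$, apply Lemma 3.1 with $\lambda=2^L$ and $k=\lceil\log(q^2/d)\rceil$. Here $\sqrt d/(2^k\lambda)=O(1/q^2)$ and $(k+1)\sqrt d=O(\hat q)$. Then fix the restricted delays by Lemma 2.4(b), with $s=2^{L+1}$ and $w=d$. This adds a further $O(\sqrt d)=O(\hat q)$.

In both cases we now have, for all $e$ and $I$,
$$\mu(e,I)\le\bigl(1+O(1/q^2)\bigr)|I|+O(\hat q). \tag{2}$$

Next we fix levels $L,L-1,\dots,2$, in this order. Level $\ell$ takes two rounds, one for the variables with $j$ even and one for those with $j$ odd. In either round, the time of a hop has the form $y+Z$. The term $y\in[0,2^\ell]$ involves at most one variable of the round, and $Z$ is $2^\ell$-smooth by Lemma 3.5.

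We apply Lemma 2.4 with $s=2^\ell$ and $w=2w_\ell$, using part (c) on long levels and part (b) on short levels. By Lemma 3.4, the long levels add $O(|I|/q^2)$ in total, and the short levels add $O(p)$. Hence (2) still holds, with larger absolute constants.

Finally, fix levels 0 and 1 arbitrarily. Before this step, a hop that ends up in $I$ was certain to lie within distance 3 of $I$. Applying (2) to the enlarged interval shows that the final timetable is $(\rho,\beta)$-bounded with
$$\rho=1+K/q^2,\qquad\beta=K\hat q,$$
where $K$ is an absolute constant.

Since $K$ does not depend on $G$, we may take $G=\beta+7p+1$ from the outset. By Lemma 3.4, the difference between the times of consecutive hops lies between $\beta+1$ and $G+7p=O(\hat q)$. All times lie in $[0,H]$, where
$$H=c+Gd+2^{L+1}=c+O(\hat qd),$$
because $2^{L+1}<8p^2\sqrt d\le8pd$. Lemma 2.1 now gives a schedule of length at most
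$$\rho H+\beta+1=c+O(c/q^2+\hat qd).$$
Its waits, and hence its queue sizes, are $O(\hat q)$. $\square$

**Corollary 3.6** *Any set of packets with edge-simple paths of congestion $c$ and dilation $d$ has*

1. *a schedule of length $c+O(d+c^{1/3}d^{2/3})$ with queues of size $O(1+(c/d)^{1/3})$;*
2. *for each $0<\varepsilon\le1$, a schedule of length $(1+\varepsilon)c+O(d/\sqrt\varepsilon)$ with queues of size $O(1/\sqrt\varepsilon)$;*
3. *if $c>d^{5/2}$, a schedule of length $c+O(d^{3/2}\log(2c/d^{5/2}))$.*

**Proof:** In Theorem 3.3, take $q$ to be $\max(1,(c/d)^{1/3})$, a large constant times $\varepsilon^{-1/2}$, and $(c/d^{3/2})^{1/2}$, respectively. $\square$

## 4 Counterexamples to shorter schedules

The examples in this section consist of long, fully loaded paths, together with packets that cut across those paths at random edges. In a short window of time, two consecutive edges of a long path receive different amounts of cross traffic. Either the queue between them absorbs the difference, or one of them stands idle. We show that both outcomes lengthen the schedule.

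Rothvoß [14] also uses random paths, common first and last edges, and a union bound over schedules. Our union bound ranges only over coarse descriptions of schedules, and a maximal inequality controls the remaining freedom.

### 4.1 A network with random cross traffic

Let $c$, $P$, $M$, and $n$ be positive integers, with $n$ even. Put
$$N=Pn,\qquad m=\frac{c}{PM},\qquad U=NM\sqrt m,$$
so that $cn=NMm$. Let $\eta>0$ be a sufficiently small absolute constant. We assume that
$$M\ge1/\eta,\qquad 1\le m\le\eta^2P^2,\qquad m\ln M\le\eta n. \tag{3}$$

The network contains $P$ disjoint directed paths of $n$ edges each, called *trunks*. There are $P+1$ *groups* of $c$ packets. Each group has its own *entry edge* and *exit edge*, which are the first and last edges of all its paths. A *private* edge is one that is added for the use of a single packet.

One group belongs to each trunk. Of its packets, $c-\lfloor c/P\rfloor$ go from the entry edge along the whole trunk to the exit edge. The others bypass the trunk on private edges.

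The remaining group consists of the *cross packets*. Cross packet $i$ chooses $\xi(i,1),\dots,\xi(i,n)$ uniformly from the $N$ trunk edges, and all $cn$ choices are independent. It *visits* these edges in order, and private edges connect the successive parts of its path.

Order all visits lexicographically. A visit is *diverted* if the same packet has already chosen its edge, or if $\lfloor c/P\rfloor$ earlier visits have chosen that edge. A diverted visit is made on a private edge instead. The paths are then edge-simple, their congestion is $c$, and their dilation is at most $2n+3$.

Divide the edges of each trunk into consecutive pairs, giving $N/2$ pairs in all. For each visit, diverted or not, let $z(i,h)\in\mathbb R^{N/2}$ be the signed unit vector for the pair containing $\xi(i,h)$. The sign is positive if $\xi(i,h)$ is the first edge of its pair, and negative otherwise.

A *labeling* assigns to each visit a number $\omega(i,h)\in\{1,\dots,M\}$ that is nondecreasing in $h$. The labels will stand for windows of time. A labeling is *admissible* if

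- each label is used at least $Nm/2$ times, and
- for each $k$, at most $\eta N$ packets satisfy $\omega(i,1)\le k<\omega(i,n)$.

Admissibility does not depend on the random choices. The *imbalance* of a labeling is
$$B(\omega)=\sum_{k=1}^M\Bigl\|\sum_{\omega(i,h)=k}z(i,h)\Bigr\|_1 .$$

We use McDiarmid's inequality [12] in the following form. If a function $f$ of $\nu$ independent variables changes by at most 2 when any one variable changes, then $\Pr[f\le\mathbf Ef-t]\le e^{-t^2/(2\nu)}$ for all $t>0$.

**Lemma 4.1** *Under conditions (3), with probability at least $3/4$, every admissible labeling has imbalance at least $U/16$.*

**Proof:** Let $r=\lceil m/\sqrt\eta\rceil\le2m/\sqrt\eta$. Divide the visits of each packet into *cells* of $r$ consecutive visits, the last cell possibly being shorter. The *pattern* of a labeling lists the first and last labels in every cell.

We first count the patterns of admissible labelings. A pattern is determined by the first label of each packet and a list of at most $2c(n/r+1)$ nonnegative increments. By admissibility, the increments sum to at most $\eta NM$. The number of patterns is therefore at most
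$$M^c\,2^{2c(n/r+1)+\eta NM}=\exp\bigl(O(\sqrt\eta)\,NM\bigr). \tag{4}$$
Here we used $c\le c\ln M\le\eta NM$ and $cn/r\le\sqrt\eta\,NM$.

Fix one such pattern, and let $B^*$ be the least imbalance of an admissible labeling with that pattern. We will show that $\mathbf EB^*\ge U/8$.

Let $\bar\omega$ give every visit the first label of its cell. Say that a cell is *split at $k$* if its first label is at most $k$ and its last label exceeds $k$. Both notions depend only on the pattern, and at most $\eta N$ cells are split at any $k$. Let $R_k$ be the largest $\ell_1$ norm obtainable by summing $z$ over one suffix, possibly empty, of each cell split at $k$.

For any $\omega$ with the given pattern, the visits with $\bar\omega\le k<\omega$ form such a collection of suffixes. The visits with label $k$ are those with label at most $k$ but not at most $k-1$. The triangle inequality thus gives
$$B^*\ge B(\bar\omega)-2\sum_{k=1}^{M-1}R_k. \tag{5}$$

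Consider $B(\bar\omega)$. Each label occurs in $\bar\omega$ at least $Nm/2-\eta Nr\ge Nm/4$ times. Let $S$ be one coordinate of the sum of $z$ over one label. It is a sum of independent symmetric variables with values in $\{-1,0,1\}$, each nonzero with probability $2/N$. Its second moment $v$ is at least $m/2\ge1/2$, and its fourth moment is at most $v+3v^2\le5v^2$. By Hölder's inequality,
$$\mathbf E|S|\ge\frac{v^{3/2}}{(\mathbf ES^4)^{1/2}}\ge\sqrt{m/10}.$$
Summing over $N/2$ coordinates and $M$ labels gives $\mathbf EB(\bar\omega)\ge U/7$.

Now consider $R_k$. We have
$$R_k=\max_{\sigma\in\{-1,1\}^{N/2}}\ \sum_{\text{cells split at }k}\ \max_{\text{suffix}}\ \sum_{(i,h)\in\text{suffix}}\langle\sigma,z(i,h)\rangle .$$
For fixed $\sigma$, the inner products are independent fair signs. The inner maxima are therefore independent, and each is the maximum $W$ of a simple random walk with at most $r$ steps. Doob's $L^2$ inequality, applied to the exponential of $\theta/2$ times the walk, gives $\mathbf Ee^{\theta W}\le4e^{\theta^2r/2}$ for $\theta>0$. Summing over $\sigma$ and using Jensen's inequality, we obtain
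$$\theta\,\mathbf ER_k\le\tfrac N2\ln2+\eta N\bigl(\ln4+\theta^2r/2\bigr).$$
With $\theta=(\eta r)^{-1/2}$, this yields
$$\mathbf ER_k\le N\sqrt{\eta r}\le2\eta^{1/4}N\sqrt m .$$
By (5), $\mathbf EB^*\ge U/7-4\eta^{1/4}U\ge U/8$.

Changing one of the $cn$ random choices changes $B^*$ by at most 2. McDiarmid's inequality gives
$$\Pr[B^*<U/16]\le\exp\Bigl(-\frac{U^2}{512\,cn}\Bigr)=e^{-NM/512}.$$
We multiply this by (4). Since $\eta$ is small and $M\ge1/\eta$, the product is at most $1/4$. $\square$

A packet is *in transit* after a step if it has crossed its entry edge but not its exit edge.

**Lemma 4.2** *Under conditions (3), the paths can be chosen to have the following property. Every schedule that always has at most $n\sqrt m/128$ packets of each group in transit has length at least $c+M\sqrt m/64$.*

**Proof:** Let $V$ be the number of diverted visits. A visit repeats an earlier choice of its packet with probability at most $n/N=1/P$. The number of visits choosing a given edge has mean $c/P\ge1$ and variance at most $c/P$. Its expected excess over $\lfloor c/P\rfloor$ is thus at most $2\sqrt{c/P}$. Hence
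$$\mathbf EV\le\frac{cn}{P}+2N\sqrt{c/P}=U\Bigl(\frac{\sqrt m}{P}+\frac2{\sqrt M}\Bigr)\le(\eta+2\sqrt\eta)\,U .$$
By Markov's inequality and Lemma 4.1, we can choose the paths so that $V\le U/64$ and every admissible labeling has imbalance at least $U/16$.

Put $Y=n\sqrt m/128$, and note that $Y\le\eta N$ by (3). Consider a schedule of length $c+X$ that always has at most $Y$ packets of each group in transit. Let $t_0=0$, and for $1\le k\le M$ let $t_k$ be the first step by which at least $kNm$ visits have been made. Window $k$ consists of steps $t_{k-1}+1,\dots,t_k$. Label each visit by its window.

At most $Y$ visits occur in one step, so each label is used at least $Nm-Y\ge Nm/2$ times. A packet with $\omega(i,1)\le k<\omega(i,n)$ is in transit after step $t_k$. The labeling is therefore admissible, and $B(\omega)\ge U/16$.

Take a pair $e,e'$ of trunk edges. Let $Q(t)$ be the number of packets of the trunk's own group that have crossed $e$ but not $e'$ after step $t$. In window $k$, the numbers of packets of this group that cross $e$ and $e'$ differ by $Q(t_k)-Q(t_{k-1})$. In every step, each of the two edges carries such a packet, carries an undiverted visit, or is idle.

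It follows that this pair's contribution to the imbalance in window $k$ is at most the sum of three terms:

- $Q(t_{k-1})+Q(t_k)$;
- the number of idle steps of $e$ and of $e'$ in the window;
- the number of diverted visits in the window that chose $e$ or $e'$.

We sum these terms over all pairs and windows. At any time the values of $Q$ total at most $PY$, so the first term contributes at most $2MPY$. The trunk edges are crossed $N(c-\lfloor c/P\rfloor)+cn-V\ge Nc-V$ times in all, so the second contributes at most $NX+V$. The third contributes $V$. Thus
$$U/16\le2MPY+NX+2V .$$
Since $2MPY=U/64$ and $2V\le U/32$, we get $NX\ge U/64$. This says that $X\ge M\sqrt m/64$. $\square$

### 4.2 Counterexample for arbitrary schedules

In the next two proofs, $n$ is the largest even integer with $2n+3\le d$. A separate packet on a private path makes the dilation exactly $d$.

**Theorem 4.3** *For all integers $c\ge1$ and $d\ge2$, there is a set of edge-simple paths with congestion $c$ and dilation $d$ for which every schedule, regardless of queue size, has length*
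$$c+\Omega\Bigl(d+\min\bigl\{c^{1/3}d^{2/3},\ d^{3/2}/\sqrt{\log d}\bigr\}\Bigr).$$

**Proof:** Sending $c$ packets along one path takes $c+d-1$ steps. This proves the theorem whenever the minimum is $O(d)$. We may therefore assume that both $c/d$ and $d$ exceed a large constant, and it suffices to obtain the minimum as the additive term. Put
$$m^*=\min\bigl\{(\eta c/n)^{2/3},\ \eta n/\ln n\bigr\},\qquad M=n,\qquad P=\lceil c/(nm^*)\rceil .$$
Then $n\ge1/\eta$ and $2\le m^*\le c/n$. Hence $m=c/(Pn)$ lies between $m^*/2$ and $m^*$. We have $m\ln M\le\eta n$. We also have $m^{3/2}\le\eta c/n=\eta Pm$, so $m\le\eta^2P^2$. Conditions (3) hold, and we take the paths given by Lemma 4.2.

Consider a schedule of length $c+X$. By step $t\le c+X$, at most $t$ packets of a group have crossed its entry edge. At least $t-X$ have crossed its exit edge, since only $c+X-t$ steps remain. So at most $X$ packets of each group are ever in transit.

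If $X\le n\sqrt m/128$, then Lemma 4.2 gives $X\ge n\sqrt m/64$, a contradiction. Therefore $X>n\sqrt m/128=\Omega(d\sqrt{m^*})$, as required. $\square$

For $c\le d^{5/2}/\log^{3/2}d$, the minimum in Theorem 4.3 is $c^{1/3}d^{2/3}$, and the bound matches the first part of Corollary 3.6.

### 4.3 Counterexample for schedules with short waits

The same network shows that the term $c/q^2$ in Theorem 3.3 cannot be reduced when the paths are long enough.

**Theorem 4.4** *There is a constant $A$ with the following property. If $c\ge1$, $q\ge1$, and $d\ge Aq^2\log2c$, then there is a set of edge-simple paths with congestion $c$ and dilation $d$ for which every schedule with all waits at most $q$ has length $c+\Omega(c/q^2)$.*

**Proof:** Put
$$m_0=(768q)^2,\qquad P=\lceil2\sqrt{m_0}/\eta\rceil,\qquad M=\lfloor c/(Pm_0)\rfloor .$$
If $M<1/\eta$, then $c=O(q^3)$, so $c/q^2=O(d)$. In this case $c$ packets on one path give the bound.

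Otherwise $m_0\le m\le2m_0\le\eta^2P^2$. For large $A$ we also have $m\ln M\le2m_0\ln c\le\eta n$. Conditions (3) hold, and we take the paths given by Lemma 4.2.

If all waits are at most $q$, each packet of the $P+1$ groups is in transit for at most $(q+1)(2n+2)\le6qn$ steps. Only one packet of a group enters per step. Hence at most $6qn\le n\sqrt m/128$ packets of a group are in transit at once. By Lemma 4.2, the length exceeds $c$ by at least
$$\frac{M\sqrt m}{64}=\frac{c}{64P\sqrt m}=\Omega(c/q^2).\qquad\square$$
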